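# Temporal Graphon Neural Tangent Kernel with Rank-One Structure: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The *temporal graph neural tangent kernel* Temp-G³NTK of Tieu, Fu, Zhu, Hamann and He compares graphs that change over time. Its title guarantee is that, on two growing graphs, the kernel converges in operator norm to a graphon kernel. We give a short proof of this guarantee for every depth and width. The kernel has rank one, and its factors are averages over pairs of snapshots. One variance bound then gives convergence in mean with an explicit rate, and concentration gives almost sure convergence. The printed definitions need a repair, because taken literally they make the theorem false even for complete graphs. We state the conventions under which we prove it and show that none can simply be dropped.

## 1 Introduction

Graph neural tangent kernels describe wide graph neural networks by explicit formulas [2, 4], and graphons describe the limits of large dense graphs [7]. Krishnagopal and Ruiz [5] joined the two by studying the limit of the kernel along a sequence of static graphs. Tieu et al. [9, Theorem 5.4] stated the corresponding result for two different temporal graphs.

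However, the argument in [9], the only one we know for the temporal theorem, is long. It passes through three nested expansions, an induction over time, and a result of [5]. It is written for one layer, and it relies on an $L^2$ limit that fails for random graphs. This raises a question: *can the theorem be proved without tracking derivatives through the network, and without proving that the induced graphons converge?*

We show that it can. **First**, we reduce the kernel at any depth to a rank-one operator, and expand its factors over pairs of snapshots. **Second**, we deduce the theorem from an elementary estimate on one snapshot, using no result of [5] or [9]. **Third**, we show by counterexamples why the statement has to be read as in Sections 2 and 3.

## 2 Temporal Graph Modeling

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. We use the sampling model of [9, Appendix D.1]. A growing temporal graph $G$ has snapshots $s=1,2,\dots$ with node counts $n_1\le n_2\le\dots\to\infty$. Snapshot $s$ occupies the time interval $(\tau_{s-1},\tau_s]$, where $0=\tau_0<\tau_1<\dots\to\infty$.

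For snapshot $s$, put $u_i=(i-1)/n_s$ and $I_i=[u_i,u_i+1/n_s)$. Its adjacency entries are $a_{ij}=a_{ji}\sim\mathrm{Ber}(W(u_i,u_j))$ for $i\le j$. Let $A_s$ be the step function equal to $a_{ij}$ on $I_i\times I_j$, and let $P_s=\mathbb EA_s$. The snapshots *converge to $W$* if all their homomorphism densities converge to those of $W$. In particular, this implies $\iint A_s\to\iint W$.

We use the following conventions.

- **(C1)** $W$ is continuous. The proof in [9] assumes more, namely that $W$ is Lipschitz (its Eq. 54).
- **(C2)** The Bernoulli draws are independent, and $\tau_{t-1}/\tau_t\to1$, as holds for $\tau_t=t$. The joint law and the spacing are left unspecified in [9].

Primes denote the same objects for a second temporal graph $G'$. It may have different node counts and may depend on $G$ in any way.

## 3 Preliminaries of the Graphon Kernel

### 3.1 Temporal Graphon Representation

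The induced graphon and the induced signal are

$$W_1=A_1,\qquad W_t=\tfrac12(W_{t-1}+A_t),\qquad X_t=\frac1{\tau_t}\sum_{s\le t}(\tau_s-\tau_{s-1})A_s.\tag{1}$$

These are Eqs. 39 and 40 of [9] under two further conventions.

- **(C3)** The time integral defining $X_t$ is divided by the elapsed time. This factor is missing in [9], whose proof nevertheless needs $X_t\to W$ (its Eq. 49).
- **(C4)** Snapshots are added as functions on $[0,1]^2$, as in the proof in [9] (its Eq. 55). The printed definitions add them by node index. Proposition 5.3 settles that version.

Write $D[Y](u)=\int_0^1Y(u,v)\,dv$. As in [9], the limiting signal is $W$ itself. The aggregated node representations are therefore

$$h_t=D[W_tX_t],\qquad h=D[W^2],$$

where products are pointwise. Both take values in $[0,1]$.

### 3.2 Graphon Neural Tangent Kernel

Let $f(x;\mathbf H)$ be the output of the $L$ layers $x^{(l)}=\sigma(\mathbf H^{(l)}x^{(l-1)})$, where $x^{(0)}=x$ and $\sigma$ is the ReLU. The widths are arbitrary, and each layer may carry a positive scaling factor. With independent standard Gaussian weights, set

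$$k(x,y)=\mathbb E_{\mathbf H}\langle\nabla_{\mathbf H}f(x;\mathbf H),\nabla_{\mathbf H}f(y;\mathbf H)\rangle .$$

We also allow $k$ to be the infinite-width kernel $\Theta^{(L)}$. It is defined by $\Theta^{(0)}=\Sigma^{(0)}=xy$ and

$$\Sigma^{(l)}=\mathbb E[\sigma(a)\sigma(b)],\qquad \Theta^{(l)}=\Theta^{(l-1)}\,\mathbb E[\dot\sigma(a)\dot\sigma(b)]+\Sigma^{(l)},$$

where $(a,b)$ is a centered Gaussian pair whose covariance is the Gram matrix of $\Sigma^{(l-1)}$ at $x,y$.

Following [5], let $K_t$ and $K$ be the integral operators on $L^2[0,1]$ with kernels $k(h_t(u),h'_t(v))$ and $k(h(u),h'(v))$. In [9] they are called $K_W(W^{(t)},W'^{(t)})$ and $K_W(W,W')$. A norm without a subscript is the operator norm.

## 4 Proposed Reduction

**The kernel has rank one.** For $x\ge0$ we have $f(x;\mathbf H)=xf(1;\mathbf H)$ for all $\mathbf H$. Differentiating in $\mathbf H$, which is possible almost everywhere, gives

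$$k(x,y)=c\,xy\quad(x,y\ge0),\qquad c=k(1,1).$$

Here $0<c<\infty$, because the gradient has polynomial growth and is nonzero when all weights are positive.

The same formula holds at infinite width. By induction, the Gaussian pair at layer $l$ is $2^{(1-l)/2}(xZ,yZ)$ with $Z$ standard normal. Hence $\Sigma^{(l)}=2^{-l}xy$ and $\Theta^{(l)}=(l+1)2^{-l}xy$.

Let $g\otimes g'$ denote the operator with kernel $g(u)g'(v)$, whose norm is $\|g\|_2\|g'\|_2$. Then $K_t-K=c\,(h_t-h)\otimes h'_t+c\,h\otimes(h'_t-h')$, so

$$\|K_t-K\|\le c\,\big(\|h_t-h\|_2+\|h'_t-h'\|_2\big).\tag{2}$$

**Its factors are averages over pairs of snapshots.** By Eq. 1, $W_t=\sum_{s\le t}p_{t,s}A_s$ and $X_t=\sum_{s\le t}q_{t,s}A_s$, where

$$p_{t,1}=2^{1-t},\qquad p_{t,s}=2^{s-t-1}\ \ (s\ge2),\qquad q_{t,s}=(\tau_s-\tau_{s-1})/\tau_t .$$

Each family of weights sums to $1$, so

$$h_t-h=\sum_{r,s\le t}p_{t,r}\,q_{t,s}\,D[A_rA_s-W^2].\tag{3}$$

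## 5 Theoretical Analysis

### 5.1 Convergence of the Kernel

Define

$$\varepsilon_s=\|P_s-W\|_2+\frac1{2\sqrt{n_s}},\qquad \gamma_t=\sum_{s\le t}p_{t,s}q_{t,s},\qquad R_t=\gamma_t+\sum_{s\le t}(p_{t,s}+q_{t,s})\varepsilon_s .$$

**Theorem 5.1.** *Let $G,G'$ be growing temporal graphs with graphons $W,W'$, under (C1)–(C4). The following hold for every depth, at finite or infinite width.*

*(a) $\mathbb E\|K_t-K\|\le c\,(R_t+R'_t)$, and this bound tends to $0$.*

*(b) If the snapshots of $G$ and $G'$ converge to $W$ and $W'$, almost surely or just with positive probability, then $\|K_t-K\|\to0$ almost surely.*

Part (b) is Theorem 5.4 of [9] under the stated conventions. Part (a) needs no convergence hypothesis. For Lipschitz graphons with $n_s,n'_s\ge s$ and $\tau_s=s$, we have $\varepsilon_s=O(s^{-1/2})$ and $\gamma_t=1/t$, so the mean error is $O(t^{-1/2})$.

The idea of the proof is that the terms with $r=s$ in Eq. 3 have vanishing total weight, while every other term averages independent edges. The full proof is in Appendix A.

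### 5.2 Necessity of the Conventions

**Proposition 5.2.** *After any one of the following changes, there is an example whose snapshots converge almost surely but for which $K_t\not\to K$, even in probability:*

1. *omitting the factor $1/\tau_t$, with snapshots added either as functions or by node index;*
2. *allowing arbitrary dependence between snapshots;*
3. *allowing arbitrary timestamps;*
4. *allowing arbitrary measurable graphons.*

Adding snapshots by node index means replacing $A_s$, in the weighted sums for $W_t$ and $X_t$, by

$$B_{s,t}(u,v)=A_s(un_t/n_s,\ vn_t/n_s),$$

extended by zero outside $[0,n_s/n_t)^2$. (Eq. 39 of [9] divides by zero on new node pairs. We keep its denominator equal to $2$.)

**Proposition 5.3.** *Add snapshots by node index, keep (C1)–(C3), and let $\tau_s=s$. Then $\mathbb E\|K_t-K\|\to0$ for all continuous $W,W'$ if and only if $\rho_t=\frac1t\sum_{s\le t}n_s/n_t$ and its analogue $\rho'_t$ both tend to $1$.*

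This condition fails for $n_s=s$, which is why we adopt (C4). Both propositions are proved in Appendix B, and neither is used in the proof of Theorem 5.1.

## 6 Related Work

**Neural Tangent Kernels.** The NTK is due to Jacot et al. [4], and its graph version to Du et al. [2]. Positive homogeneity of the ReLU kernel is well known; see Bietti and Mairal [1]. Xu et al. [10, Appendix B.5] use the related observation that uniform node features make a graph NTK computation one-dimensional.

**Graphon Limits of Networks and Kernels.** The model and the theorem come from Tieu et al. [9]. Their argument adapts that of Krishnagopal and Ruiz [5], who treat static graphs and assume that the signals converge. Levie [6] proves that message passing networks with node signals are Lipschitz in the cut distance. Here the edge signal is built from the graph itself, and Proposition 5.2(2) shows that convergence of the snapshots alone is then insufficient.

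**Probabilistic Tools.** Discarding the diagonal of a double average is the classical passage from V-statistics to U-statistics [3]. Concentration followed by Borel–Cantelli is the standard route to almost sure convergence of sampled graphs [7].

## 7 Conclusion

The graphon guarantee for Temp-G³NTK is false as printed. With the definitions repaired, it follows at every depth from a rank-one identity and an average over pairs of snapshots. Like the original theorem, the result concerns the scalar graphon signal of [9, Appendix D.1], and not the vector time encodings used in that paper's experiments.

## A Convergence to the Graphon Kernel

### A.1 Preliminaries

For fixed $s$, both $p_{t,s}$ and $q_{t,s}$ tend to $0$ as $t\to\infty$. Since each family sums to $1$,

$$x_s\to0\quad\Longrightarrow\quad\sum_{s\le t}(p_{t,s}+q_{t,s})|x_s|\to0.\tag{4}$$

We have $q_{t,s}\le q_{s,s}\to0$ by (C2), and $\varepsilon_s\to0$ by (C1). Hence $\gamma_t\to0$ and $R_t\to0$.

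Part (b) uses McDiarmid's inequality [8]. It states that if $F$ is a function of independent variables, and changing the $i$-th variable changes $F$ by at most $b_i$, then $\mathbb P(F>\mathbb EF+\eta)\le\exp(-2\eta^2/\sum_i b_i^2)$ for all $\eta>0$.

### A.2 Detailed Proofs

Write $\xi_s(Y)=D[Y(A_s-W)]$.

**Lemma A.1.** *Let $Y:[0,1]^2\to[0,1]$ be measurable, possibly random, and independent of $A_s$. Then, for every $\eta>0$,*

$$\mathbb E\|\xi_s(Y)\|_2\le\varepsilon_s,\qquad \mathbb P\big(\|\xi_s(Y)\|_1>\varepsilon_s+\eta\big)\le e^{-\eta^2n_s^2}.$$

*Proof.* Condition on $Y$ and put $n=n_s$. The mean of $\xi_s(Y)$ is $D[Y(P_s-W)]$, whose $L^2$ norm is at most $\|P_s-W\|_2$. At $u\in I_i$, the deviation from the mean is

$$\sum_{j=1}^n(a_{ij}-\mathbb Ea_{ij})\int_{I_j}Y(u,v)\,dv .$$

These $n$ terms are independent, each with variance at most $1/(4n^2)$. The expected squared $L^2$ norm of the deviation is therefore at most $1/(4n)$, which gives the first bound.

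Changing $a_{ij}$ changes $\|\xi_s(Y)\|_1$ by at most $2/n^2$ if $i<j$, and by at most $1/n^2$ if $i=j$. The squares of these numbers sum to at most $2/n^2$. Since $\mathbb E\|\xi_s(Y)\|_1\le\varepsilon_s$, McDiarmid's inequality gives the second bound. □

*Proof of Theorem 5.1.* In Eq. 3, the terms with $r=s$ contribute at most $\gamma_t$ in absolute value at every point. For two distinct indices, labeled so that $r<s$,

$$D[A_rA_s-W^2]=\xi_s(A_r)+\xi_r(W).\tag{5}$$

▷ *Part (a).* By Lemma A.1, Eq. 5 has expected $L^2$ norm at most $\varepsilon_r+\varepsilon_s$. Summing in Eq. 3 gives $\mathbb E\|h_t-h\|_2\le R_t$. The same holds for $G'$, and Eq. 2 finishes the proof.

▷ *Part (b).* Let $m_s$ be the maximum of $\|\xi_s(Y)\|_1$ over the $s$ choices $Y=W,A_1,\dots,A_{s-1}$. If $W\equiv0$ or $W\equiv1$, then $m_s=0$. Otherwise

$$\sum_s s\,e^{-\eta^2n_s^2}<\infty\qquad\text{for every }\eta>0.\tag{6}$$

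This is immediate when $n_s$ is strictly increasing, and Lemma A.2 covers slower growth. By Lemma A.1 and Borel–Cantelli, $m_s\to0$ almost surely. Since $|h_t-h|\le1$, Eqs. 3–5 give

$$\|h_t-h\|_2^2\le\|h_t-h\|_1\le\gamma_t+\sum_{s\le t}(p_{t,s}+q_{t,s})m_s\to0$$

almost surely. The same holds for $G'$, and Eq. 2 finishes the proof. □

**Lemma A.2.** *If $W\not\equiv0,1$ and $\iint A_s\to\iint W$ with positive probability, then Eq. 6 holds.*

*Proof.* By continuity, there is $\delta\in(0,\frac12)$ such that $\delta\le W\le1-\delta$ on squares $Q\subset\{0<u<v<1\}$ of arbitrarily small area $\alpha>0$. Fix such a square. It contains $N_s=(\alpha+o(1))n_s^2$ grid points $(u_i,u_j)$.

Let $E_s$ be the event that these $N_s$ entries all equal $1$, and that the other entries contribute at least $-1/n_s$ to $\iint(A_s-P_s)$. That contribution is centered with variance at most $1/(2n_s^2)$. Chebyshev's inequality and independence give $\mathbb P(E_s)\ge\delta^{N_s}/2$.

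On $E_s$ we have $\iint(A_s-W)\ge2\delta\alpha-o(1)$. So with positive probability only finitely many of the independent events $E_s$ occur. The second Borel–Cantelli lemma gives $\sum_s\delta^{N_s}<\infty$, and hence $\sum_s\delta^{2\alpha n_s^2}<\infty$. The terms of the last series are nonincreasing, so they are $O(1/s)$.

Given $\eta$, choose $\alpha$ so small that $e^{-\eta^2}\le\delta^{6\alpha}$. Then $e^{-\eta^2n_s^2}=O(s^{-3})$, which proves Eq. 6. □

**Remarks.**

- Stopping the time average anywhere in $(\tau_{t-1},\tau_t]$ changes $X_t$ by at most $q_{t,t}$ uniformly. The limits therefore also hold in continuous time.
- Part (a) tolerates dependence between snapshots, because dependent pairs can be counted with the diagonal. If $\tau_s=s$ and any two snapshots more than $m$ steps apart are independent, it holds with $(2m+1)/t$ in place of $\gamma_t$.

### A.3 Detailed Comparison with Previous Work

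- **The network.** The proof in [9] takes $L=1$ and compares ReLU derivatives at nearby inputs (its Eqs. 42–47), without addressing their discontinuity. Our Eq. 2 covers every depth and makes no such comparison.
- **The induced graphon.** The proof of Lemma D.1 in [9] asserts that $\|W_t-W\|_2\to0$, after replacing Bernoulli entries by their means. For $W\equiv\frac12$, this would force $A_t=2W_t-W_{t-1}\to\frac12$ in $L^2$, although $|A_t-\frac12|\equiv\frac12$. Our Eq. 3 needs no limit for $W_t$ or $X_t$ separately, and no induction over time.
- **Imported results.** The proof in [9] ends by invoking [5]. Beyond elementary facts, our part (a) imports nothing, and part (b) imports only McDiarmid's inequality.

## B Proofs for the Necessity of the Conventions

*Proof of Proposition 5.2.* Take $G'=G$, so that $\|K_t\|=c\|h_t\|_2^2\ge c(\int h_t)^2$.

Each example uses one $n$-node sample for each $n$, drawn from a continuous graphon. Such samples converge to that graphon almost surely. Indeed, the expected density of a fixed graph $F$ converges by Riemann sums. One entry changes this density by at most $2|E(F)|/n^2$, so McDiarmid's inequality and Borel–Cantelli apply. Unless stated otherwise, $n_s=\tau_s=s$.

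▷ *(1).* Let $W\equiv1$. When snapshots are added as functions, $h_t\equiv t$. When they are added by node index, $W_t\ge\frac12$ and $X_t\ge t/2$ on $[0,\frac12)^2$, so $h_t\ge t/8$ on $[0,\frac12)$. In both cases $\|K_t\|\to\infty$.

▷ *(2).* Let $W\equiv\frac12$, so that $\|K\|=c/16$. Start with the one-node sample, and repeat the $n$-node sample at all steps $n!<s\le(n+1)!$. Along $t=(n+1)!$, both $W_t-A_t$ and $X_t-A_t$ tend to $0$ uniformly. Since $A_t^2=A_t$, we get $\int h_t\to\frac12$ almost surely, and so $\liminf\|K_t\|\ge c/4$ along these times.

▷ *(3).* Let $W\equiv\frac12$ and $\tau_s=s!$ for $s\ge1$. Then $X_t-A_t\to0$ uniformly, so

$$\mathbb E\int h_t=\tfrac12\,\mathbb E\iint(A_t+W_{t-1})A_t+o(1)\to\tfrac38 .$$

Hence $\liminf\mathbb E\|K_t\|\ge9c/64>\|K\|$. As $\|K_t\|\le c$, this rules out convergence in probability.

▷ *(4).* Let $W(u,v)=(1-u)(1-v)$ when $u$ and $v$ are both rational, and $W(u,v)=uv$ otherwise. The snapshots are those of the continuous graphon $(1-u)(1-v)$, which has the same homomorphism densities as $W$. By Theorem 5.1, $K_t\to c\,g\otimes g$ with $g(u)=(1-u)^2/3$. However, $K=c\,h\otimes h$ with $h(u)=u^2/3$. □

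*Proof of Proposition 5.3.* For necessity, take $W=W'\equiv1$. Then

$$\|h_t\|_2^2\le\iint X_t=\frac1t\sum_{s\le t}(n_s/n_t)^2\le\rho_t\le1.$$

Thus $\|K_t\|\le c\sqrt{\rho_t\rho'_t}$, while $\|K\|=c$. Convergence forces $\rho_t,\rho'_t\to1$.

For sufficiency, each row of $B_{s,t}$ has at most $n_s$ independent entries, on intervals of length at most $1/n_s$. The first bound of Lemma A.1 therefore holds for $B_{s,t}$, with $\varepsilon_s$ replaced by

$$\varepsilon_{s,t}=\|\mathbb EB_{s,t}-W\|_2+\frac1{2\sqrt{n_s}}\le\frac32 .$$

The proof of Theorem 5.1(a) then gives its bound with the same replacement in $R_t$.

Fix $\theta\in(0,1)$. Monotonicity gives $1-\rho_t\ge\theta(1-n_{\lceil\theta t\rceil}/n_t)$, so $n_s/n_t\to1$ uniformly for $\theta t\le s\le t$. Since $W$ is uniformly continuous, $\varepsilon_{s,t}\to0$ uniformly in this range. The indices $s<\theta t$ have total weight $\sum(p_{t,s}+q_{t,s})\le\theta+o(1)$. Hence $\limsup R_t\le3\theta/2$ for every $\theta$, so $R_t\to0$. Likewise $R'_t\to0$. □
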